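# Short proofs of facet and validity theorems for hub location problems with single assignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a hub location problem with single assignment, each terminal sends and receives its traffic through one hub, whose capacity may be limited. For a formulation in which the traffic variables have no upper bounds, Labbé, Yaman and Gourdin showed that an inequality in the assignment variables defines a facet of the hub location polyhedron exactly when it defines a facet of the concentrator location polytope. We derive this theorem from two inclusions. The proof does not need full dimensionality and covers faces of every codimension. Under their assumptions on the data, we also give direct proofs that their strengthened projection inequalities are valid, and that the lifted single-arc version is valid for any lifting order.

**Key words.** Hub location – Facets – Valid inequalities – Lifting

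## 1. Introduction

A hub network collects the traffic of many terminals at a few nodes, the hubs, and carries it between them on a complete backbone. Under single assignment, each terminal uses exactly one hub. A solution is described by assignment variables and by variables for the traffic on the backbone arcs.

Labbé, Yaman and Gourdin [7] study three versions of the design problem: without hub capacities (UHL), with linear capacity constraints (LHL) and with quadratic capacity constraints (QHL). Dropping the traffic variables from any of them leaves a *concentrator location problem*.

No theorem of [7] is labelled as the main one. We give that role to its Theorem 1, which identifies the facets involving only assignment variables with the facets of the concentrator location polytope. The other candidate is the validity of the *strengthened projection inequalities* and of their lifted form, Theorems 3 and 4 of [7]. These cuts give the largest saving in running time in Table 6 of that paper. We prove all three theorems in full, as Theorems 1, 2 and 3 below, and no proof relies on a cited result. The traffic bound and step inequalities of [7] are not reconsidered.

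The proof of the facet theorem in [7] rests on a projection property and on the full dimensionality of the polyhedra. Full dimensionality is obtained by eliminating variables and assuming that any two nodes can share a hub. The two implications are then proved separately, by determining the equations that hold on a face. We instead enclose the hub location polyhedron between two products of equal dimension. This gives both implications at once, with no preliminary proposition and no assumption on pairs of nodes. For the valid inequalities, we work at a single feasible point and avoid passing through intermediate polytopes.

Facets of location polytopes are transferred to the multiple assignment problem by Hamacher et al. [4]. For further polyhedral results under single assignment, see Labbé and Yaman [6] and Yaman [10]. Balas and Oosten [1] determine, by rank conditions, how dimensions and facets behave under arbitrary projections. Theirs is the closest general result, but we do not need it. We know of no simpler published proof of the facet theorem than that of [7]. Setting all traffic variables to a large constant is a device already used in Proposition 2 of [7], and we claim no priority for the elementary facts about products that we combine with it.

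The inequality behind Theorem 2 belongs to the linearization of Glover [3]. Kaufman and Broeckx [5] use it for quadratic assignment, and Gharibi [2] presents the one-line derivation that we follow. The coefficients in Theorem 3 are those of [7] and come from sequential lifting (see Padberg [8] and Wolsey [9]). Our argument for them replaces the usual lifting induction by one step.

Section 2 fixes the notation and Section 3 defines the polyhedra. The theorems and their proofs are in Section 4.

## 2. Notation and formulation for QHL

Let $I$ be a finite set of at least two terminals and let $A=\{(j,l)\in I\times I: j\ne l\}$. The traffic from $i$ to $m$ is $t_{im}\ge 0$, with $t_{ii}=0$. We write
$$T_{im}=t_{im}+t_{mi},\qquad t_i(C)=\sum_{m\in C}t_{im}\quad (C\subseteq I).$$
Likewise, $\beta(C)=\sum_{m\in C}\beta_m$ for any vector $\beta$ indexed by nodes. Each hub has capacity $M\ge0$. As in [7], the demand $a_i$ of terminal $i$ satisfies
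$$a_i\ge\sum_{m\in I}T_{im}. \tag{1}$$

The variable $x_{ij}$ indicates that $i$ is assigned to $j$, and $x_{jj}=1$ means that $j$ is a hub. The variable $z_{jl}$ must cover the traffic on arc $(j,l)$. The constraints of QHL are

$$\sum_{j\in I}x_{ij}=1\qquad\forall i\in I \tag{2}$$

$$x_{ij}\le x_{jj}\qquad\forall (i,j)\in A \tag{3}$$

$$z_{jl}\ge\sum_{(i,m)\in K'}t_{im}(x_{ij}+x_{ml}-1)\qquad\forall (j,l)\in A,\ K'\subseteq I\times I \tag{4}$$

$$\sum_{i\in I}a_ix_{ij}+\sum_{i\in I}\sum_{m\in I}T_{im}x_{ij}(1-x_{mj})\le Mx_{jj}\qquad\forall j\in I \tag{5}$$

$$x_{ij}\in\{0,1\}\qquad\forall i,j\in I. \tag{6}$$

Nonnegativity of $z$ is the case $K'=\emptyset$ of (4). The objective function plays no part in what follows.

## 3. The variants and their polyhedra

Let $X_U$ be the set of vectors $x$ satisfying (2), (3) and (6). Let $X_Q$ consist of those that also satisfy (5), and $X_L$ of those that also satisfy
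$$\sum_{i\in I}a_ix_{ij}\le Mx_{jj}\qquad\forall j\in I. \tag{7}$$
For $Y\in\{U,L,Q\}$, put
$$F_{YH}=\{(x,z)\in X_Y\times\mathbb R^A:\ (4)\text{ holds}\}.$$
The *concentrator location polytope* is $P_Y=\operatorname{conv}(X_Y)$, and the *hub location polyhedron* is $P_{YH}=\operatorname{conv}(F_{YH})$. A nonempty face $G$ of a polyhedron $P$ has *codimension* $\dim P-\dim G$, and it is a *facet* when this number is 1.

In [7], the facet theorem is stated for the polyhedra $P'_Y$ and $P'_{YH}$ that result from the substitution $x_{jj}=1-\sum_{m\ne j}x_{jm}$. This is an affine bijection from the subspace (2) onto the space of the remaining variables, and it leaves $z$ unchanged. It preserves faces, dimensions and the property that an inequality involves only $x$. The statements for the primed and unprimed polyhedra are therefore equivalent.

## 4. Facets and valid inequalities

### 4.1. Facets Defined by the Assignment Variables Alone

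**Theorem 1.** *Let $Y\in\{U,L,Q\}$. An inequality $\pi x\le\pi_0$ is valid for $P_{YH}$ if and only if it is valid for $P_Y$. The two faces that it then defines are both empty, or are both nonempty and have the same codimension. In particular, it defines a facet of $P_{YH}$ if and only if it defines a facet of $P_Y$.*

*Proof.* As $X_Y$ is finite, some number $N$ bounds all right-hand sides of (4) from above on $X_Y$. Thus
$$X_Y\times[N,\infty)^A\ \subseteq\ F_{YH}\ \subseteq\ X_Y\times\mathbb R^A.$$
The convex hull of a product is the product of the convex hulls, so
$$P_Y\times[N,\infty)^A\ \subseteq\ P_{YH}\ \subseteq\ P_Y\times\mathbb R^A. \tag{8}$$
This proves the claim on validity. Let $G$ and $G_H$ be the faces of $P_Y$ and $P_{YH}$ defined by a valid inequality $\pi x\le\pi_0$. Imposing $\pi x=\pi_0$ in (8) gives
$$G\times[N,\infty)^A\ \subseteq\ G_H\ \subseteq\ G\times\mathbb R^A. \tag{9}$$
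Hence $G$ is empty exactly when $G_H$ is. If they are nonempty, both outer sets in (8) have dimension $\dim P_Y+|A|$, and both outer sets in (9) have dimension $\dim G+|A|$. The middle sets have these dimensions too, so $\dim P_{YH}-\dim G_H=\dim P_Y-\dim G$. □

The proof uses nothing about $X_Y$ except that it is finite. In particular, it covers instances in which two nodes $i$ and $j$ cannot share a hub. There $x_{ij}=0$ at every feasible point, and the full dimensionality required in [7] fails.

It does matter that $z$ is not bounded from above. The following example uses the linearized capacity constraints of the implementation in [7], to which neither our theorem nor the original one applies.

*Example 1.* Let $I=\{1,2\}$ and $M>a_1+a_2+T_{12}$. In the coordinates $(x_{12},x_{21})$, the polytope $P_Q$ is the triangle with vertices $(0,0)$, $(1,0)$ and $(0,1)$. The inequality $x_{12}+x_{21}\le1$ defines one of its facets.

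Now replace (5) by $\sum_i a_ix_{ij}+z_{12}+z_{21}\le Mx_{jj}$ for $j=1,2$. The feasible vectors $z$ form a two-dimensional set over $(0,0)$, while $z=0$ over the other two vertices. The convex hull has dimension 4 and still projects onto $P_Q$. Its face $x_{12}+x_{21}=1$, however, is only a segment. □

### 4.2. Strengthened Projection Inequalities

For a binary vector $x$, let $C_l=\{m\in I:x_{ml}=1\}$. Define the *load* of a set $C\subseteq I$ by
$$\lambda(C)=\sum_{m\in C}a_m+\sum_{m\in C}\sum_{s\in I\setminus C}T_{ms},$$
and call $C$ *admissible* if $\lambda(C)\le M$. The left-hand side of (5) is $\lambda(C_j)$, so all the sets $C_j$ are admissible when $x\in X_Q$.

**Proposition 1.** *(i) Every subset of an admissible set is admissible. (ii) If $(x,z)\in F_{QH}$ and $(j,l)\in A$, then $z_{jl}\ge\sum_{i\in I}x_{ij}\,t_i(C_l)$.*

*Proof.* (i) Deleting a node $p$ from $C$ lowers the first sum in $\lambda(C)$ by $a_p$. It raises the second by at most $\sum_m T_{mp}$, which is at most $a_p$ by (1).

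(ii) Take $K'=C_j\times C_l$ in (4). □

**Theorem 2.** *Let $S$ and $T$ be disjoint subsets of $I$, let $I_S\subseteq I$, and let $I_i\subseteq I$ for each $i\in I_S$. Let $\tau_i$ be the maximum of $\sum_{l\in T}t_i(U_l)$ over all families $(U_l)_{l\in T}$ of pairwise disjoint admissible subsets of $I_i$. For data as in Section 2, the inequality*
$$\sum_{j\in S}\sum_{l\in T}z_{jl}\ \ge\ \sum_{i\in I_S}\Big[\sum_{m\in I_i}t_{im}\sum_{l\in T}x_{ml}-\tau_i\Big(1-\sum_{j\in S}x_{ij}\Big)\Big] \tag{10}$$
*is valid for $P_{QH}$.*

*Proof.* Take $(x,z)\in F_{QH}$. For $i\in I_S$, put $y_i=\sum_{j\in S}x_{ij}$ and $w_i=\sum_{l\in T}t_i(C_l\cap I_i)$. By (2), we have $y_i\le1$ and the sets $C_l\cap I_i$ are pairwise disjoint. They are admissible by Proposition 1(i), so $w_i\le\tau_i$. Summing Proposition 1(ii) over $S\times T$ and discarding nonnegative terms, we get
$$\sum_{j\in S}\sum_{l\in T}z_{jl}\ \ge\ \sum_{i\in I_S}y_iw_i\ \ge\ \sum_{i\in I_S}\big[w_i-\tau_i(1-y_i)\big].$$
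The last step is $(1-y_i)(\tau_i-w_i)\ge0$. □

If $u_{ml}$ indicates that $m\in U_l$, the definition of $\tau_i$ becomes the integer program in Theorem 3 of [7]. Its first family of constraints expresses disjointness, and its second is $\lambda(U_l)\le M$. So (10) is exactly the inequality of [7].

The bound $w_i\le\tau_i$ also drives the original proof. What we save is the auxiliary polytope for each origin and the transfer of inequalities from these polytopes to $P_{QH}$.

### 4.3. Lifted Strengthened Projection Inequalities

Fix a node $i$ and an arc $(j,l)$. Following [7], let $P_{i,(j,l)}$ be the convex hull of the points $(\phi,x_{ij},(x_{ml})_{m\in I})$ such that
$$x\text{ is binary},\qquad x_{ij}+x_{il}\le1,\qquad C_l\text{ is admissible},\qquad \phi=x_{ij}\,t_i(C_l).$$
Thus $\phi$ is the traffic on $(j,l)$ that originates at $i$.

Partition $I$ into sets $I_i$, $I^0$ and $I^1$, possibly empty, with $I^1$ admissible. Lifting starts from the values $x_{ml}=0$ on $I^0$ and $x_{ml}=1$ on $I^1$. The nodes at which a set $C\subseteq I$ departs from these values form the set
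$$D(C)=(C\cap I^0)\cup(I^1\setminus C).$$
Put $\varepsilon_m=1$ for $m\in I^0$ and $\varepsilon_m=-1$ for $m\in I^1$, and let
$$\tau=\max\{t_i(C\cap I_i):\ C\text{ admissible},\ D(C)=\emptyset\}. \tag{11}$$
By Proposition 1(i), this maximum is over a nonempty family exactly when $I^1$ is admissible. Our assumption on $I^1$ is therefore implicit in [7] as well.

Choose a linear order on $I^0\cup I^1$. For each node $p$ in this order, define
$$\gamma_p=\min\{\tau-t_i(C\cap I_i)-\beta(D(C)\setminus\{p\}):\ C\text{ admissible},\ p\text{ is the last node of }D(C)\}, \tag{12}$$
$$\beta_p=\min\{\gamma_p,\ \varepsilon_pt_{ip}\},\qquad \alpha_p=\varepsilon_p\beta_p, \tag{13}$$
where $\min\emptyset=+\infty$. Only coefficients of nodes preceding $p$ occur in (12), and every $\beta_p$ is finite.

**Theorem 3.** *If $I^1$ is admissible, then for every order on $I^0\cup I^1$ the inequality*
$$\phi\ \ge\ t_i(I^1)x_{ij}+\sum_{m\in I_i}t_{im}x_{ml}-\tau(1-x_{ij})+\sum_{m\in I^0}\alpha_mx_{ml}-\sum_{m\in I^1}\alpha_m(1-x_{ml}) \tag{14}$$
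*is valid for $P_{i,(j,l)}$.*

*Proof.* Take one of the points that generate $P_{i,(j,l)}$. Put $C=C_l$ and $w=t_i(C\cap I_i)+\beta(D(C))$. Then (14) reads
$$w\ \le\ x_{ij}\big(t_i(C)-t_i(I^1)\big)+(1-x_{ij})\,\tau,$$
so it suffices to bound $w$ by both $t_i(C)-t_i(I^1)$ and $\tau$. Since $\beta_m\le\varepsilon_mt_{im}$,
$$w\ \le\ t_i(C\cap I_i)+t_i(C\cap I^0)-t_i(I^1\setminus C)\ =\ t_i(C)-t_i(I^1).$$
If $D(C)=\emptyset$, then $w\le\tau$ by (11). Otherwise, let $p$ be the last node of $D(C)$. The set $C$ is a candidate in (12), so $\beta_p\le\gamma_p\le\tau-(w-\beta_p)$, and again $w\le\tau$. □

We now check that Theorem 4 of [7] is the case in which all of $I^0$ precedes all of $I^1$. This is only a change of notation. For a partition $I=B\cup V\cup Z$ and a set $U\subseteq V$ with incidence vector $u$, the definition of the load gives
$$\lambda(B\cup U)-\lambda(B)=\sum_{m\in V}\Big(a_m+\sum_{s\in Z}T_{ms}-\sum_{s\in B}T_{ms}\Big)u_m+\sum_{m\in V}\sum_{s\in V}T_{ms}u_m(1-u_s).$$
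Each of the three programs that define the coefficients in [7] bounds this expression by $M-\lambda(B)$. It therefore ranges over the admissible sets $C=B\cup U$, with $B$ and $V$ as in Table 1. There, $E_p$ is the set of nodes that precede $p$ within its own class, $I^0$ or $I^1$.

**Table 1.** The lifting programs of [7] in set notation

| quantity in [7] | $B$ | $V$ | equivalent condition on $C$ |
|---|---|---|---|
| $\tau_i(I^0,I^1)$ | $I^1$ | $I_i$ | $D(C)=\emptyset$ |
| $\alpha_p^0$ for $p\in I^0$ | $I^1\cup\{p\}$ | $I_i\cup E_p$ | $p$ is last in $D(C)$ |
| $\alpha_p^1$ for $p\in I^1$ | $I^1\setminus(E_p\cup\{p\})$ | $I_i\cup I^0\cup E_p$ | $p$ is last in $D(C)$ |

Hence $\tau_i(I^0,I^1)=\tau$. With the maxima taken over these sets $C$, the other two quantities are
$$\alpha_p^0=\tau-\max_C\big[t_i(C\cap I_i)+\alpha(C\cap E_p)\big]=\gamma_p,$$
$$\alpha_p^1=\max_C\big[t_i(C\cap I_i)+\alpha(C\cap I^0)+\alpha(C\cap E_p)\big]-\tau-\alpha(E_p)=-\gamma_p.$$
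So (13) becomes $\alpha_p=\min\{\alpha_p^0,t_{ip}\}$ on $I^0$ and $\alpha_p=\max\{\alpha_p^1,t_{ip}\}$ on $I^1$, which is the rule of [7].

The original proof moves through a chain of restricted polytopes, with two cases at each step and a second induction to bound the coefficients. It is written out for $I^0$ only. The proof above treats $I^0$ and $I^1$ together, and each feasible point is checked against just one of the programs (11) and (12).

The proof is also unchanged if (11) and (12) range over any larger family of subsets of $I$. It therefore covers the separation routine in Section 5.4 of [7], which relaxes the capacity constraint to a linear knapsack and lifts part of $I^0$ after $I^1$. Finally, by Proposition 1(ii), the sum of the right-hand sides of (14) over any set of origins $i$ is a valid lower bound for $z_{jl}$ on $P_{QH}$.
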